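# Learning Projection-Closed Classes and Networks with Small Weights using Non-adaptive Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a dichotomy for exact learning from non-adaptive membership queries. Let $C$ be any class of boolean functions that is closed under projection, that is, under fixing a variable and deleting it. Either all $2^n$ queries are needed for every $n$, or $C$ is learnable non-adaptively in polynomial time, with circuits as hypotheses. If one query can be saved for a single number of variables $d$, then $\sum_{i<d}\binom ni$ queries suffice for every $n$. This bound is best possible, and the dichotomy fails for two rounds of queries.

We then use the method to pass from one threshold function with small weights to a whole layer. A sum, over any field, of $k$ arbitrary functions of linear forms with weights in $\{0,\dots,t\}$ is exactly (and improperly) learnable with $n^{O(t^3\log 2k)}$ non-adaptive queries and field operations. For fixed $k\le t^2$ the query complexity, adaptive or not, is $n^{\Theta(kt)}$. For larger fixed $k$ we determine the exponent up to a factor $O(\log 2t)$.

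## 1 Introduction

In exact learning from membership queries [A88], a learner must identify an unknown *target* $f$ on $\{0,1\}^n$ that comes from a known class $C$. It may ask for the value of $f$ at any assignment. The learner is *non-adaptive* if it chooses all its queries before it sees an answer. It is *proper* if its hypothesis is written in the form that defines $C$.

Let $C_t$ be the class of *threshold functions* $[a_1x_1+\dots+a_nx_n\ge b]$ with weights $a_i\in\{0,\dots,t\}$. Abboud, Agha, Bshouty, Radwan and Saleh [AABRS99] learn $C_t$ with $n^{O(t^5)}$ membership queries and prove a lower bound of $\Omega(n^t)$. Abasi, Abdi and Bshouty [AAB14] improve the upper bound to $n^{O(t)}$ in two rounds and to $n^{O(t^3)}$ non-adaptively. Results for many other particular classes are surveyed in [B17].

The paper [AABRS99] also shows that exponentially many queries are needed for weights in $\{-1,0,1\}$, and for functions of two disjoint sums of variables. All its lower bounds have the same source: the class contains functions that differ at a single assignment. We call such an assignment a *needle*.

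In this paper we show that needles are the only obstacle to non-adaptive learning, both in queries and in time. Let $C$ be any class with a fixed finite range that is closed under projection. We prove (Theorem 10) that exactly one of the following holds.

1. Every assignment is a needle. Then a deterministic non-adaptive learner must ask all $2^n$ queries, for every $n$.
2. Some word $\sigma\in\{0,1\}^d$ is not a needle. Then it suffices to ask the $\sum_{i<d}\binom ni$ assignments that do not contain $\sigma$ as a subsequence. From the answers one can build, in polynomial time, a circuit of size $O(n^d)$ for the target.

We assume nothing about how the functions are represented. The class need not be decidable or closed under permuting variables. In particular, for these classes polynomially many non-adaptive queries always imply polynomial time. With two rounds, the intermediate query complexity $2^{\Theta(\sqrt n)}$ occurs (Theorem 12).

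Our second result concerns networks with one hidden layer,
$$F(x)=\varphi_1(a_1\cdot x)+\dots+\varphi_k(a_k\cdot x),\qquad a_j\in\{0,\dots,t\}^n .$$
The $\varphi_j$ are arbitrary unknown functions from the integers to a field, and a query returns the exact value of $F$. Examples are linear combinations, and parities, of $k$ functions from $C_t$. We give a deterministic non-adaptive learner that uses $n^{O(R)}$ queries and field operations (Theorem 15), where
$$R=\begin{cases}kt & k\le t^2,\\ t^3\log(2k/t^2) & k>t^2.\end{cases}$$
This is quasi-polynomial for polynomially many units with polylogarithmic weights. The hypothesis is a product of matrices of size polynomial in $n$, $k$ and $t$. For constant $k$ and $t$ the learner can be made proper in polynomial time.

For fixed $k,t$ and large $n$, the exponent is optimal up to an absolute constant when $k\le t^2$, and up to a factor $O(\log 2t)$ otherwise. This holds even against adaptive randomized learners. We also show that, for fixed $t$, a fixed boolean combination of functions from $C_t$ is learnable in polynomial time from membership queries exactly when the combination is affine over $GF(2)$.

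The closest earlier result to the dichotomy is that of Gopalan, Nisan, Servedio, Talwar and Wigderson [GNSTW16]. They show that a function of sensitivity $s$ is determined by a Hamming ball of radius $2s$, and they evaluate it by moving the ball and applying a majority rule. Our evaluation procedure follows this idea. The new point is that any local rule, at any one word, suffices once balls are replaced by sets that avoid a subsequence. Balls are not enough even for $C_1$, which contains both the AND and the OR of all the variables. The form of our bound is that of Sauer's lemma [S72]. An algebraic result in the same spirit, where saving one point in a hitting set gives polynomial-time identity testing, appears in [GKSS22].

Networks as above are multiplicity automata of size polynomial in $n$, $k$ and $t$, so they are learnable when equivalence queries are also allowed [BBBKV00]. For membership queries alone, the special case of polynomials with $k$ monomials is known to take $n^{\Theta(\log k)}$ queries [RB91, CDGK91]. Query algorithms for ReLU networks such as [CKM21] ask points of $\mathbb R^n$ and return an approximation.

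## 2 Preliminaries

In this section we fix the notation and prove four elementary lemmas. Logarithms are in base 2, and
$$V(n,d)=\sum_{i=0}^{d-1}\binom ni .$$
We write $\delta_z$ for the function that is $1$ at the assignment $z$ and $0$ elsewhere.

### 2.1 Classes and Needles

A *class* $C$ with range $Y$ is a sequence of sets $C^n$ of functions $\{0,1\}^n\to Y$. A *projection* of $f$ is obtained by fixing some variables to constants. We regard it as a function of the remaining variables, in their original order. The class is *closed under projection* if it contains all projections of its members. A parameter such as $t$ in $C_t$ is held fixed as $n$ varies.

A set $H\subseteq\{0,1\}^n$ *separates* $C^n$ if any two distinct functions in $C^n$ differ somewhere on $H$. The least size $Q_C(n)$ of such a set is the deterministic non-adaptive query complexity of $C$. A randomized learner must succeed with probability at least $2/3$ on every target, and we count its queries in the worst case.

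A word $\sigma\in\{0,1\}^d$, $d\ge1$, is a *needle* of $C$ if two functions in $C^d$ differ at $\sigma$ and nowhere else.

**Lemma 1** *We have $Q_C(d)<2^d$ if and only if some word of length $d$ is not a needle of $C$.*

**Proof:** The set $\{0,1\}^d\setminus\{\sigma\}$ separates $C^d$ exactly when $\sigma$ is not a needle. Every proper subset of $\{0,1\}^d$ is contained in a set of this form. $\square$

The next lemma is the usual adversary argument [A88].

**Lemma 2** *Suppose $f\in C^n$, and for each of $M$ distinct assignments $z$ there is $f_z\in C^n$ that differs from $f$ exactly at $z$. Then an adaptive learner for $C^n$ needs at least $M$ queries, or $M/3$ if it is randomized.*

**Proof:** A run with target $f$ that does not ask $z$ is also a run with target $f_z$, and its output is wrong for one of the two. This proves the deterministic bound.

If a randomized learner asks at most $Q$ queries, then with target $f$ some $z$ is asked with probability at most $Q/M$. The success probabilities for $f$ and $f_z$ therefore add up to at most $1+Q/M$. This sum must be at least $4/3$. $\square$

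### 2.2 Assignments that Avoid a Word

Fix $\sigma\in\{0,1\}^d$. A word *avoids* $\sigma$ if it does not contain $\sigma$ as a subsequence, not necessarily consecutive. Let $H^n_\sigma$ be the set of words of length $n$ that avoid $\sigma$. The following count is well known [CS75].

**Lemma 3** $|H^n_\sigma|=V(n,d)$.

**Proof:** This is clear if $n=0$ or $d=0$. A word that starts with $\sigma_1$ avoids $\sigma$ exactly when its remainder avoids $\sigma_2\cdots\sigma_d$. Any other word avoids $\sigma$ exactly when its remainder does. By induction the count is $V(n-1,d-1)+V(n-1,d)=V(n,d)$. $\square$

We look for $\sigma$ in a word $u$ by scanning $u$ from left to right. Put $\pi_0(u)=0$. Position $j$ is a *hit* of $u$ if $\pi_{j-1}(u)<d$ and $u_j=\sigma_{\pi_{j-1}(u)+1}$. Put $\pi_j(u)=\pi_{j-1}(u)+1$ at a hit, and $\pi_j(u)=\pi_{j-1}(u)$ elsewhere.

Thus $\pi_j(u)$ is the length of the longest prefix of $\sigma$ that is a subsequence of $u_1\cdots u_j$. A word that contains $\sigma$ has exactly $d$ hits, and they spell $\sigma$. Define
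$$\Phi(u)=\sum_j\pi_j(u).$$
Changing the hits of a word can only delay the scan.

**Lemma 4** *Let $v$ be obtained from $u$ by flipping a nonempty set of hits of $u$. Then $\pi_j(v)\le\pi_j(u)$ for every $j$, and $\Phi(v)<\Phi(u)$.*

**Proof:** We use induction on $j$. If $j$ is a hit of $u$, or if $\pi_{j-1}(v)<\pi_{j-1}(u)$, then
$$\pi_j(v)\le\pi_{j-1}(v)+1\le\pi_j(u).$$
Otherwise $v_j=u_j$ and $\pi_{j-1}(v)=\pi_{j-1}(u)$, so $\pi_j(v)=\pi_j(u)$.

The first flipped position is a hit of $u$ and is not a hit of $v$. At that position the inequality is strict. $\square$

### 2.3 Networks with Small Weights

Fix a field $\mathbb F$ and integers $k,t\ge1$. Let $N_{k,t}$ be the class of functions
$$F(x)=\sum_{j=1}^k\varphi_j(a_j\cdot x),\qquad a_j\in\{0,\dots,t\}^n,\quad \varphi_j:\mathbb Z\to\mathbb F .$$
The inner products are taken over the integers. We call the summands *units*, and we let $N_{0,t}$ consist of the zero functions.

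The class $N_{k,t}$ is closed under projection and under permuting variables. The difference of two of its members lies in $N_{2k,t}$. Also $C_t\subseteq N_{1,t}$.

With $\kappa=\min(k,t^2)$ and $L=\log(k/\kappa)$, define
$$R(k,t)=t\kappa(1+L),\qquad R'(k,t)=t\kappa\Big(1+\frac{L}{\log 2t}\Big).$$
Both equal $kt$ when $k\le t^2$. We always have $R'\le R\le R'\log 2t$ and $R\le t^3\log 2k$.

## 3 Lower Bounds

In this section we prove the easy side of the dichotomy and the lower bounds for networks.

**Theorem 5** *If every word is a needle of $C$, then $Q_C(n)=2^n$ for all $n\ge 1$, and a randomized non-adaptive learner needs at least $2^n/3$ queries.*

**Proof:** The first claim is Lemma 1. The queries of a non-adaptive learner do not depend on the target. If it asks at most $Q$ of them, some word $\sigma$ is asked with probability at most $Q/2^n$. For two targets that differ only at $\sigma$, the success probabilities add up to at most $1+Q/2^n$. $\square$

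We now show that a network with few units can compute every function of two disjoint sums, provided that one of the sums is short. The case $h=1$ below is a form of Katz's criterion in discrete tomography [K78]; see [HT01] for the polynomial method in that setting.

**Lemma 6** *Let $P$ be a set of pairs $(p,q)$ of coprime integers in $\{1,\dots,t\}$, each with $q\neq0$ in $\mathbb F$. Let $h\ge1$, and let $A\subseteq\{1,\dots,n\}$ have size*
$$m<h\sum_{(p,q)\in P}q .$$
*Put $X=\sum_{i\in A}x_i$ and $Z=\sum_{i\notin A}x_i$. Then every $\mathbb F$-valued function of $(X,Z)$ belongs to $N_{K,t}$, where $K=|P|\,V(m,h)$.*

**Proof:** We first claim that the functions
$$\binom Xi\,[pX+qZ=c],\qquad (p,q)\in P,\quad 0\le i<h,\quad c\in\mathbb Z, \tag{1}$$
span all functions on the grid $\{0,\dots,m\}\times\{0,\dots,n-m\}$. If they do not, some nonzero $\mathbb F$-valued function $\mu$ on the grid is orthogonal to all of them. Let $w$ be an indeterminate and put
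$$G(z)=\sum_{X,Z}\mu(X,Z)\,z^Xw^Z .$$
This is a nonzero polynomial in $z$, of degree at most $m$, over the algebraic closure of $\mathbb F(w)$.

Take $(p,q)\in P$ and $\lambda$ with $\lambda^q=w$. The coefficient of $y^i$ in $G(\lambda^p(1+y))$ is
$$\sum_{X,Z}\mu(X,Z)\binom Xi\lambda^{pX+qZ}.$$
By orthogonality this is zero for $i<h$. Hence $\lambda^p$ is a root of $G$ of multiplicity at least $h$.

There are $q$ choices of $\lambda$, because $q\ne0$ in $\mathbb F$. They give distinct values $\lambda^p$, because $\gcd(p,q)=1$. Each of these roots $\zeta$ satisfies $\zeta^q=w^p$. A root shared by $(p,q)$ and $(p',q')$ would give $w^{pq'}=w^{p'q}$, so the two pairs would be equal. Therefore $G$ has at least $h\sum q>m$ roots with multiplicity. This contradiction proves the claim.

It remains to write the functions (1) as sums of units. The function $\binom Xi$ is the sum of the monomials $\prod_{l\in I}x_l$ over $I\subseteq A$ with $|I|=i$. Given $\varphi:\mathbb Z\to\mathbb F$, choose $\psi$ with $\psi(c)-\psi(c-1)=\varphi(c)$ for all $c$. For any integer linear form $\ell$ we have, on the cube,
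$$x_l\,\varphi(\ell)=\psi(\ell)-\psi(\ell-x_l).$$
Apply this identity once for each $l\in I$. It shows that every function in (1) is a sum of functions of the forms
$$pX+qZ-\sum_{l\in J}x_l,\qquad (p,q)\in P,\quad J\subseteq A,\quad |J|<h .$$
There are at most $K$ such forms, and their weights lie in $\{0,\dots,t\}$. In a linear combination of the functions (1), we collect the terms with the same form into one unit. $\square$

**Theorem 7** *Let $0\le m\le n$ be an integer with $m<R'(k,t)/256$. Over any field, an adaptive learner for $N_{k,t}$ needs at least $\binom nm$ queries, or $\frac13\binom nm$ if it is randomized.*

**Proof:** The sum of $1/\ell^2$ over the primes $\ell$ is less than $1/2$. So more than $t^2/2$ pairs in $\{1,\dots,t\}^2$ are coprime. Every coprime pair has an entry that is nonzero in $\mathbb F$. By symmetry, more than $t^2/4$ of them have $q\ne0$ in $\mathbb F$. Of these, more than $t^2/8$ have $q>t/8$.

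Let $P$ consist of $\lceil\kappa/8\rceil$ such pairs, and let $S=\sum_{(p,q)\in P}q$. Then $|P|\le\kappa$ and $t\kappa/64\le S\le t^3$. Put
$$h=1+\lfloor L/\log(6t^3)\rfloor .$$
Since $\log(6t^3)\le3\log 2t$, we have $4h\ge1+L/\log 2t$. Hence $hS\ge R'(k,t)/256>m$.

If $h=1$ then $V(m,h)=1$. If $h\ge2$ then $m\le2(h-1)t^3$, and the estimate $\sum_{i\le j}\binom Ni\le(eN/j)^j$ gives
$$V(m,h)\le(6t^3)^{h-1}\le 2^L=k/\kappa .$$
In both cases $|P|\,V(m,h)\le k$.

An assignment $z$ with $m$ ones, located in $A$, is the only assignment with $(X,Z)=(m,0)$. By Lemma 6, $N_{k,t}$ contains $\delta_z$ for all $\binom nm$ such $z$. Now apply Lemma 2 with $f=0$. $\square$

For $g:\{0,1\}^k\to\{0,1\}$, let $g\circ C_t$ be the class of functions $g(f_1,\dots,f_k)$ with $f_j\in C_t$. The construction of [AABRS99] adapts to show that the output gate of a network cannot be arbitrary.

**Theorem 8** *If $g$ is not affine over $GF(2)$, then an adaptive learner for $g\circ C_1$ needs at least $\frac13\binom n{\lfloor n/2\rfloor}$ queries, even if it is randomized.*

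**Proof:** In the polynomial of $g$, take a monomial that is minimal under inclusion among those of degree at least two. Set the inputs outside it to $0$, and all but two of the inputs in it to $1$. This is allowed because $C_1$ contains the constants. What remains is $y_1y_2$ plus an affine function. Up to negating the output and exchanging the inputs, it is $y_1\wedge y_2$, $y_1\vee y_2$ or $y_1\wedge\bar y_2$.

Let $m=\lfloor n/2\rfloor$ and $|A|=m$, and define $X,Z$ as in Lemma 6. In each of the following pairs the two functions differ exactly at the assignment with $(X,Z)=(m,0)$:

1. $[X+Z\ge m]\wedge[Z\ge1]$ and $[X+Z\ge m]\wedge 1$;
2. $[X+Z\ge m+1]\vee[X\ge m]$ and $[X+Z\ge m+1]\vee 0$;
3. $[X\ge m]\wedge\overline{[Z\ge1]}$ and $0\wedge\bar 0$.

The second function in each pair does not depend on $A$. Lemma 2 gives the bound. $\square$

## 4 Learning Projection-Closed Classes

In this section we prove the dichotomy. Suppose $\sigma\in\{0,1\}^d$ is not a needle of $C$. Then for every $g\in C^d$, the value $g(\sigma)$ is determined by the other $2^d-1$ values of $g$. Fix a map $\rho:Y^{2^d-1}\to Y$ that computes it. We call $\rho$ the *rule*.

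**Lemma 9** *Let $C$ be closed under projection, with any range, and let $\sigma\in\{0,1\}^d$ not be a needle. For every $f\in C^n$ and $x\in\{0,1\}^n$, the value $f(x)$ can be computed from the values of $f$ on $H^n_\sigma$ in $O(n^d)$ steps. Each step either applies $\rho$ to earlier values or chooses one of two earlier values according to a bit of $x$. The sequence of steps depends only on $n$ and $\sigma$. In particular, $H^n_\sigma$ separates $C^n$.*

**Proof:** For a word $u$ of length $i$, write
$$T_i(u)=f(u\,x_{i+1}\cdots x_n).$$
We compute $T_i$ on $H^i_\sigma$ for $i=n,n-1,\dots,0$. The table for $i=n$ is given. The table for $i=0$ has the single entry $f(x)$.

Suppose $T_i$ is known on $H^i_\sigma$, where $i\ge1$. We first extend it to
$$E_i=H^{i-1}_\sigma\times\{0,1\}=\{u\in\{0,1\}^i:\pi_{i-1}(u)<d\}.$$
Process the words $u\in E_i\setminus H^i_\sigma$ in order of increasing $\Phi(u)$, breaking ties in a fixed way.

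Such a word $u$ has $d$ hits, and they spell $\sigma$. Leave the variables at these hits free, and fix all others as in $u\,x_{i+1}\cdots x_n$. This gives a projection $g\in C^d$ of $f$ with $g(\sigma)=T_i(u)$.

Every other value of $g$ is $T_i(v)$ for a word $v$ obtained by flipping a nonempty set of hits of $u$. By Lemma 4,
$$\pi_{i-1}(v)\le\pi_{i-1}(u)<d\qquad\text{and}\qquad\Phi(v)<\Phi(u).$$
So $v\in E_i$, and either $v\in H^i_\sigma$ or $v$ was processed before $u$. In both cases $T_i(v)$ is known. One application of $\rho$ now gives $T_i(u)$.

Once $T_i$ is known on $E_i$, we set
$$T_{i-1}(u)=\begin{cases}T_i(u0)&x_i=0,\\ T_i(u1)&x_i=1,\end{cases}\qquad u\in H^{i-1}_\sigma .$$
The input $x$ is used only in these choices. By Lemma 3, the total number of steps is at most $3\sum_{i=1}^nV(i-1,d)=O(n^d)$. $\square$

**Theorem 10** *Let $C$ be a class with a fixed finite range that is closed under projection. Exactly one of the following holds.*

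1. *$Q_C(n)=2^n$ for every $n\ge1$.*
2. *$Q_C(d)<2^d$ for some $d\ge 1$. For any such $d$, there is a deterministic non-adaptive algorithm that, for every $n$, asks $V(n,d)$ queries, runs in time $n^{d+O(1)}$ and outputs a circuit of size $O(n^d)$ equivalent to the target.*

*The constant factors depend only on $d$ and the range. For every $d$, the bound $V(n,d)$ is attained by a boolean class.*

**Proof:** Suppose $Q_C(d)<2^d$. By Lemma 1, some $\sigma\in\{0,1\}^d$ is not a needle. The word $\sigma$ and the rule $\rho$ are finite objects, and we build them into the algorithm.

The algorithm asks all assignments in $H^n_\sigma$. It then writes down the computation of Lemma 9, with the answers as constants and $x$ as the input. Each step is a circuit of constant size. The sets $H^i_\sigma$ can be listed by the recursion in Lemma 3, and sorting and wiring them takes time $n^{d+O(1)}$.

For the last claim, take the polynomials of degree less than $d$ over $GF(2)$. This class is closed under projection. It has no needle of length $d$, since $\delta_\sigma$ has degree $d$. It contains $2^{V(n,d)}$ functions of $n$ variables, so it needs $V(n,d)$ queries. $\square$

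Following [AABRS99], call a class of formulas *solvable* if one can decide in polynomial time whether two of them are equivalent, and find an assignment on which they differ when they are not.

**Corollary 11** *Let $C$ have a fixed finite range and be closed under projection. Suppose that for some $n\ge1$ a randomized non-adaptive learner with unlimited time learns $C^n$ with fewer than $2^n/3$ queries. Then $C$ is learnable non-adaptively in deterministic polynomial time, and its functions have circuits of polynomial size. If its functions are given by formulas that can be evaluated in polynomial time, then $C$ is also solvable.*

**Proof:** By Theorem 5, some word $\sigma$ is not a needle, so the second case of Theorem 10 holds. To compare two formulas, evaluate both on $H^n_\sigma$. $\square$

As an example, suppose two boolean functions of sensitivity at most $s$ differ only at $\sigma\in\{0,1\}^d$. Each variable is sensitive at $\sigma$ for one of the two functions, so $d\le2s$. For fixed $s$, Lemma 9 with $\sigma=1^{2s+1}$ therefore recovers the ball of radius $2s$ and the circuits of size $O(n^{2s+1})$ from [GNSTW16].

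We now show that the restriction to one round cannot be dropped.

**Theorem 12** *There is a boolean class, closed under projection and under permuting variables, that is learnable with $2^{O(\sqrt n)}$ queries in two rounds and needs $2^{\Omega(\sqrt n)}$ queries with any number of rounds.*

**Proof:** Arrange a finite set of variables in disjoint cycles of pairwise distinct lengths, all at least five. Let $p$ be the sum over $GF(2)$ of the products of three consecutive variables on a cycle. Take the functions $p$ and $p+\delta_z$, where $z$ is constant on each cycle. Let $C$ consist of all projections of these functions, over all arrangements.

We can arrange $n$ variables in $\Omega(\sqrt n)$ such cycles. Lemma 2 with $f=p$ gives the lower bound.

Every member of $C^n$ is $p'$ or $p'+\delta_{z'}$, where $p'$ is a projection of some $p$. In the second case all fixed variables take their values in $z$, and $z'$ is the rest of $z$. A polynomial of degree at most three is determined by its values on any Hamming ball of radius three. For large $n$, the first round asks three disjoint balls of this radius. At least two of them miss $z'$, so interpolation and a majority vote give $p'$.

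We claim that $p'$ leaves at most $2^{\sqrt{2n}}$ candidates for $z'$. Join two variables if they occur in a common monomial of $p'$. In any representation of the second kind, each component of this graph lies in one cycle, so $z'$ is constant on it. A *run* is a maximal stretch of consecutive free variables in a cycle that has a fixed variable. There are three cases for a component.

**Case I:** No variable of its cycle is fixed. The component is the whole cycle. Its monomials are cubic, and each variable occurs in three of them.

**Case II:** Some variables of its cycle are fixed to $0$. The component is a variable that occurs in no monomial, or a run of length at least three. Its monomials are cubic, and some variable occurs in fewer than three of them.

**Case III:** Some variables of its cycle are fixed to $1$. Each free variable occurs in three monomials before cancellation, and so in at least one afterwards. If the component has a cubic monomial, it contains a run of length at least three. The product of the first two variables of that run is then a monomial of $p'$. Thus the component always has a monomial of degree one or two.

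The case of each component can therefore be read from $p'$ alone. In Cases II and III it determines $z'$ on the component. The components in Case I have distinct sizes, so there are at most $\sqrt{2n}$ of them. This proves the claim. The second round asks all the candidates. $\square$

## 5 The Algorithm for Networks

In this section we learn $N_{k,t}$. We first find a short word that is not a needle. We then replace the rule $\rho$ by linear algebra, so that $k$ and $t$ may grow with $n$ and the field may be infinite.

### 5.1 A Word that is not a Needle

The algorithms of [AABRS99, AAB14] exchange ones for zeros while controlling the value of a linear form. We need one exchange that preserves many forms at once. For a vector $a$ and a set of indices $I$, write $a(I)$ for the sum of the entries of $a$ in $I$.

**Lemma 13** *Let $A$ and $B$ be disjoint sets of $4t$ indices each, and let $a_1,\dots,a_K\in\{0,\dots,t\}^{A\cup B}$. There are $I\subseteq A$ and $J\subseteq B$, not both empty, such that $a_j(I)=a_j(J)$ for at least $K/(21t^2)$ values of $j$.*

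**Proof:** Order $A$ and $B$. A *cut* is a pair $(A',B')$ of initial segments of $A$ and $B$. There are $(4t+1)^2$ cuts. For each $j$, the value $a_j(A')-a_j(B')$ of a cut is an integer in $[-4t^2,4t^2]$.

Choose two cuts independently and uniformly. By the Cauchy–Schwarz inequality, they have the same value for $a_j$ with probability at least $1/(8t^2+1)$. So they are distinct and have the same value with probability at least
$$\frac1{8t^2+1}-\frac1{(4t+1)^2}\ \ge\ \frac1{9t^2}-\frac1{16t^2}\ \ge\ \frac1{21t^2}.$$
Hence some two distinct cuts $(A',B')$ and $(A'',B'')$ have the same value for at least $K/(21t^2)$ indices $j$.

Let $I=A'\triangle A''$ and $J=B'\triangle B''$. These sets are not both empty. Initial segments are nested, so for each of these indices $a_j(I)=\pm a_j(J)$. The weights are nonnegative, and therefore $a_j(I)=a_j(J)$. $\square$

Define $s(0)=0$ and
$$s(K)=1+s\big(K-\lceil K/(21t^2)\rceil\big)\qquad(K\ge1).$$
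Each step lowers the argument by at least one and multiplies it by at most $1-1/(21t^2)$. Thus $s(K)\le K$ always, and $s(K)\le t^2+\lceil21t^2\ln(K/t^2)\rceil$ for $K>t^2$. Put
$$r=4t\,s(2k)=O(R(k,t)). \tag{2}$$

The next proof removes the units greedily. A similar greedy argument, with characters in place of units, is used to bound the Davenport constant (see [AGP94]).

**Lemma 14** *The word $0^r1^r$ is not a needle of $N_{k,t}$.*

**Proof:** We prove the following by induction on $K$: if $m\ge4t\,s(K)$, then no $F\in N_{K,t}$ on $2m$ variables is nonzero at $0^m1^m$ and zero elsewhere. The lemma is the case $K=2k$, applied to the difference of two networks.

The claim is clear for $K=0$. Let $K\ge1$, and suppose $F=\sum_j\varphi_j(a_j\cdot x)$ is such a function. Choose a set $A$ of $4t$ positions of ones in $0^m1^m$, and a set $B$ of $4t$ positions of zeros. Take $I$ and $J$ from Lemma 13.

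Let $y$ be the partial assignment that is $1$ on $A$ and $0$ on $B$. Let $y'$ be obtained from $y$ by flipping $I\cup J$. Consider the function of the remaining variables
$$F'=F|_y-F|_{y'} .$$
Since $y'\ne y$, the function $F|_{y'}$ is zero. So $F'$ is nonzero exactly at $0^{m-4t}1^{m-4t}$.

On the other hand, $F'$ is a network with the same weights on the remaining variables. Its $j$th unit applies the function
$$c\ \mapsto\ \varphi_j\big(c+a_j(A)\big)-\varphi_j\big(c+a_j(A)-a_j(I)+a_j(J)\big).$$
This is identically zero whenever $a_j(I)=a_j(J)$. Hence $F'\in N_{K',t}$ with $K'=K-\lceil K/(21t^2)\rceil$. Since $m-4t\ge4t\,s(K')$, this contradicts the induction hypothesis. $\square$

### 5.2 The Algorithm for any $k$ and $t$

We build a multiplicity automaton for the target, as in [BBBKV00]. The separating sets take the place of equivalence queries. Hitting sets play a similar role for algebraic branching programs over large fields [FS13].

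**Theorem 15** *Let $r$ be as in (2). There is a deterministic non-adaptive algorithm that, given $n$, $k$ and $t$, learns $N_{k,t}$ with at most $V(n,4r)$ queries and $V(n,4r)\cdot\mathrm{poly}(n,k,t)$ operations, where a field operation has unit cost. Its hypothesis has the form*
$$F(x)=c\,W_1(x_1)W_2(x_2)\cdots W_n(x_n),$$
*where $c\in\mathbb F$ and each $W_i(0),W_i(1)$ is a matrix with at most $k(nt+1)$ rows and columns.*

**Proof:** Let $\sigma=0^r1^r$, and write $H^i$ for $H^i_\sigma$. By Lemmas 9 and 14,
$$\text{a function in } N^i_{k,t}\text{ that vanishes on } H^i \text{ is zero.} \tag{3}$$

The algorithm asks all assignments $u\xi v$ with $1\le i\le n$, $u\in H^{i-1}$, $\xi\in\{0,1\}$ and $v\in H^{n-i}$. Each of them avoids $\sigma\sigma$. Indeed, the first copy of $\sigma$ cannot end inside $u$, so the second would have to lie inside $v$. By Lemma 3 there are at most $V(n,4r)$ queries.

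The queries include $H^i\times H^{n-i}$ for every $0\le i\le n$. If the target $F$ vanishes on $H^n$, we output zero. Assume from now on that $F\neq0$.

Let $M_i$ be the matrix with entries $F(uv)$, with rows $u\in\{0,1\}^i$ and columns $v\in\{0,1\}^{n-i}$. Split each $a_j$ into its first $i$ entries $a_j'$ and the rest $a''_j$. Then
$$F(uv)=\sum_{j=1}^k\sum_{c=0}^{nt}[a'_j\cdot u=c]\;\varphi_j(c+a''_j\cdot v),$$
so $M_i$ has rank at most $k(nt+1)$.

All rows of $M_i$ are networks with the same weight vectors $a''_1,\dots,a''_k$. Therefore every linear combination of rows lies in $N_{k,t}$. The same holds for columns. Now (3) has two consequences.

1. A linear relation among rows that holds on the columns in $H^{n-i}$ holds on all columns. So deleting the other columns preserves the rank.
2. A linear relation among the remaining columns that holds on the rows in $H^i$ holds on all rows. So the submatrix on $H^i\times H^{n-i}$ still has the rank of $M_i$.

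We know this submatrix. By Gaussian elimination we find $U_i\subseteq H^i$ whose rows form a basis of its row space. By 1 and 2, the corresponding full rows form a basis of the row space of $M_i$. The set $U_0$ consists of the empty word, and $U_n$ consists of one word $u^*$.

For $u\in U_{i-1}$ and $\xi\in\{0,1\}$, expand row $u\xi$ of $M_i$ in this basis:
$$F(u\xi v)=\sum_{u'\in U_i}W_i(\xi)_{u,u'}\,F(u'v)\qquad\text{for all } v\in\{0,1\}^{n-i}. \tag{4}$$
By 1, the coefficients are determined by the equations with $v\in H^{n-i}$. All values of $F$ in these equations have been asked, so we can solve for $W_i(\xi)$.

Applying (4) for $i=1,\dots,n$ gives
$$F(x)=W_1(x_1)\cdots W_n(x_n)\,F(u^*).$$
Each elimination involves $O(V(n,4r))$ entries and rank at most $k(nt+1)$, and there are $\mathrm{poly}(n,k,t)$ eliminations. This gives the bound on the number of operations. $\square$

### 5.3 The Algorithm for Constant $k$ and $t$

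To obtain a proper hypothesis we group symmetric variables, as in [AABRS99].

**Theorem 16** *For constant $k$ and $t$, the class $N_{k,t}$ is properly learnable, non-adaptively, with polynomially many queries and field operations.*

**Proof:** Run the algorithm of Theorem 15. We can now evaluate $F$ anywhere without further queries.

Call two variables equivalent if exchanging them does not change $F$. This is an equivalence relation. We can test it on $H^n_\sigma$, since the function obtained by the exchange is also in $N_{k,t}$.

The *type* of a variable is the list of its $k$ weights in the target network. There are $T=(t+1)^k$ possible types. Variables of the same type are equivalent, so there are at most $T$ equivalence classes.

Try all choices for the number of variables of each type in each class. There are at most $(n+1)^{T^2}$ choices. For each one, distribute the types within each class in any order. This gives weight vectors $b_1,\dots,b_k$. Then try to solve the linear system
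$$\sum_{j=1}^k\psi_j(b_j\cdot x)=F(x),\qquad x\in H^n_\sigma,$$
in the unknowns $\psi_j(c)$, $0\le c\le nt$.

The function $F$ is invariant under permutations within classes, so the system has a solution for the correct choice of numbers. Any solution, for any choice, is a network that agrees with $F$ on $H^n_\sigma$. It is therefore equivalent to $F$. $\square$

**Corollary 17** *Fix $t\ge1$ and $g:\{0,1\}^k\to\{0,1\}$. If $g$ is affine over $GF(2)$, then $g\circ C_t$ is learnable non-adaptively in polynomial time. Otherwise every membership query learner for it needs $\Omega(2^n/\sqrt n)$ queries.*

**Proof:** In the first case $g\circ C_t\subseteq N_{k,t}$ over $GF(2)$, and Theorem 15 applies. The second case follows from Theorem 8. $\square$

Thus two threshold functions with small weights need exponentially many queries if the oracle reports whether both are satisfied. If it reports how many are satisfied, then that count can be learned with polynomially many.

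### 5.4 Complexity

By (2), for $n\ge2$ the algorithm of Theorem 15 uses $n^{O(R(k,t))}\le n^{O(t^3\log 2k)}$ queries and operations. The constants in the exponents are absolute.

For the converse, fix $k$ and $t$ and let $n$ grow. If $R'(k,t)>256$, Theorem 7 gives a lower bound of $n^{\Omega(R'(k,t))}$. Otherwise the same bound follows by counting: $N_{k,t}$ contains the $2^n$ monotone conjunctions, which need $\Omega(n)$ queries. So, with or without adaptivity and randomness, the query complexity of $N_{k,t}$ lies between
$$n^{\Omega(R'(k,t))}\qquad\text{and}\qquad n^{O(R(k,t))}.$$

For $k\le t^2$ this is $n^{\Theta(kt)}$. Beyond $t^2$ units, the exponent grows only logarithmically with $k$. In that range our two exponents differ by a factor of at most $O(\log 2t)$, and we have not closed this gap.
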